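# Commissions and Subscriptions without Knowing the Network

Claude

*Autonomous unpublished manuscript*

The revenue-maximizing commissions and subscriptions of a platform depend on which buyers and sellers are compatible, and on how many of each there are. We ask how much revenue a platform can secure if it knows neither, so that the fees of a type depend only on that type's value distribution. We use the competitive model of Birge, Candogan, Chen and Saban, with regular distributions and nonnegative fees. The benchmark is the optimal revenue under full information.

For every choice of fees, we show that the worst case over all networks equals the worst case over the path with four nodes. When the sellers' distribution functions are concave, the best guarantee of deterministic fees is exactly $3/4$ if the buyers' distribution functions are convex, $3/8$ if they have monotone hazard rates, and $(3-\sqrt6)/2\approx0.275$ if they are regular. We also give exact formulas for every bound $k\ge1$ on the elasticity of supply. One commission rate and one subscription per buyer type attain these guarantees. In the last two cases, neither instrument alone guarantees a positive fraction. As a by-product, we raise the known bound for homogeneous fees in the concave/convex case from $1/2$ to its sharp value $3/4$.

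*Key words:* Two-sided Markets; Buyer-seller Networks; Robust Pricing; Approximation Guarantees

## 1. Introduction

A marketplace announces its fees and then leaves them in place while the market changes. Travelers arrive for a convention, hosts leave a neighborhood, and freelancers acquire new skills. Transaction prices respond to these events, but the fee schedule usually does not. It is therefore useful to know whether one schedule can perform well in every market that might arise.

Birge et al. (2021) study a platform that charges commissions and subscriptions on a bipartite compatibility network, where prices are set in competitive equilibrium. Two of their findings motivate this paper. First, the optimal fee of a type depends on its position in the network and on the populations of other types. Second, one of the two instruments is redundant, since either alone attains the optimal revenue. Both findings concern a fully informed platform, and the authors leave uncertainty about populations as an open direction.

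We ask whether the second instrument can substitute for information about the network. A commission responds to the price, and the price reflects local scarcity. A platform that uses both instruments might therefore do well without knowing where the scarcity is. To study this, we let the fees of each type depend only on its own value distribution. We then compare revenue with the full-information optimum, in the worst case over networks and populations.

We first identify the worst-case network (Theorem 1). For any fees, a revenue guarantee holds on all networks if and only if it holds on the path with two buyer types and two seller types. A single buyer-seller pair does not suffice for this purpose (Proposition 1).

We then find the best guarantees. Suppose that the elasticity of supply is at most $k$, and let
$$\sigma_k=k\,(k+1)^{-1-1/k}.$$
If buyers have bounded values and satisfy the mirror-image condition, the best guarantee is $1-\sigma_k$ (Theorem 2). For $k\ge 1$, it is $(1-\sigma_k)/2$ for buyers with monotone hazard rates, and $(3-\sqrt{5+4\sigma_k})/2$ for regular buyers. One formula covers these two classes and those between them (Theorem 3). The matching upper bounds hold even when the network is known, every type may be charged differently, and only the populations (which may be zero) are unknown.

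The optimal fees are simple. With concave supply and monotone hazard rates, the platform takes a 60% commission from all sellers, and charges each buyer type $3/8$ of its monopoly price as a subscription. This earns at least $3/8$ of the optimum in every market. Commissions alone or subscriptions alone guarantee nothing in this class (Proposition 2).

Finally, we consider concave seller distributions and convex buyer distributions. When the types on each side share a distribution, Birge et al. show that homogeneous fees earn half of the optimum. We show that the sharp constant is $3/4$, and that the buyers need only share their highest value (Proposition 3). For concave sellers and convex buyers in an unknown market, $3/4$ cannot be improved by a prior over populations, by randomization, or by any fixed number of commission brackets (Theorem 4). Proofs are in the appendix.

### 1.1. Literature Review

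The model and the characterization of the full-information optimum are those of Birge et al. (2021). Their bound of $1/2$ uses the concavity of revenue in the subscription fee. Bergemann et al. (2022) show that $1/2$ is the tight ratio between uniform and discriminatory pricing for concave profit functions with common support. Improving the bound therefore requires more than this concavity.

The closest result for a single market is due to Hu and Zhou (2017). Their platform commits to a payout ratio and then sets the price after observing market conditions. With concave supply, it earns 75% of the optimal profit. Our seller-side estimate (Lemma 1) is the same kind of inequality, and we claim no novelty for it. Our platform, however, observes nothing, sets no prices, and faces types that compete through a network.

Affine fees have also been studied in settings where individual sellers post prices. Loertscher and Niedermayer (2007) characterize when they are optimal in bilateral trade. Niazadeh et al. (2014) give approximation guarantees, and show that nonnegative affine fees have none for unrestricted seller distributions. Cachon et al. (2022) show the value of combining a commission with a per-unit fee on a service platform. Wang and Wright (2017) explain the same combination as efficient price discrimination across goods, for a particular family of demand curves. These papers do not have a compatibility network.

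Two ideas come from algorithmic game theory. The use of each buyer's own monopoly price follows Hartline and Roughgarden (2009). The search for a small worst-case network follows Roughgarden (2003), who showed that simple networks determine the price of anarchy of selfish routing; see also Correa et al. (2004). The constant $1-\sigma_k$ is the reciprocal of the price of anarchy for polynomial latencies of degree $k$, and it comes from the same one-variable maximization. To our knowledge, the four-node reduction and the tight network guarantees below are new.

## 2. Model and Preliminary Results

A *market* consists of a finite bipartite network $G(\mathcal B\cup\mathcal S,E)$, masses $s_i,b_j\ge0$, and value distributions $F_{s_i},F_{b_j}$. A type of zero mass is treated as absent, and a type with no neighbors does not trade. We write $S_i=F_{s_i}$ and $D_j=1-F_{b_j}$. All distributions in this paper, including those in our examples, satisfy the standing assumptions of Birge et al.

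**Assumption 1.** Each distribution is nonatomic, has a finite mean, and has support $[0,\bar v]$ with $\bar v\le\infty$. Its distribution function is continuously differentiable and strictly increasing on $(0,\bar v)$. The functions $uD_j^{-1}(u)$ and $-uS_i^{-1}(u)$ are strictly concave.

The platform charges commissions $\gamma_i^s\in[0,1)$, $\gamma_j^b\ge0$ and subscriptions $\mu_i^s,\mu_j^b\ge0$. (A seller commission of 100% would merely remove the type.) At price $p$, a buyer pays and a seller receives, respectively,
$$P_j(p)=(1+\gamma_j^b)p+\mu_j^b,\qquad C_i(p)=(1-\gamma_i^s)p-\mu_i^s .$$

A *competitive equilibrium* consists of seller prices $p_i$ and flows $x_{ij}\ge0$ on $E$. Buyer type $j$ faces the price $p_j=\min_{i:(i,j)\in E}p_i$, and $x_{ij}>0$ only if $p_i=p_j$. Markets clear:
$$q_i^s:=\sum_jx_{ij}=s_iS_i(C_i(p_i)),\qquad q_j^b:=\sum_ix_{ij}=b_jD_j(P_j(p_j)).$$
Raising negative prices to zero preserves an equilibrium, so we take prices to be nonnegative. An equilibrium exists, and the revenue $V=\sum_{(i,j)\in E}(P_j(p_i)-C_i(p_i))x_{ij}$ is the same in all equilibria (Birge et al., Proposition 1 and Corollary 1).

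Let $V_{opt}$ be the largest revenue over all fees. Theorem 1 of Birge et al. states that
$$V_{opt}=\max\ \sum_jq_j^b\,D_j^{-1}(q_j^b/b_j)-\sum_iq_i^s\,S_i^{-1}(q_i^s/s_i),\tag{1}$$
where the maximum is over nonnegative flows on $E$ with totals $q_i^s\le s_i$ and $q_j^b\le b_j$. For $\theta\ge0$, define
$$\Pi_i^s(\theta)=\sup_{c\ge0}\,(\theta-c)S_i(c),\qquad \Pi_j^b(\theta)=\sup_{v\ge0}\,(v-\theta)D_j(v).$$
Both functions are nonnegative, convex and continuous. The first increases from $0$ to $\Pi_i^s(\infty)=\infty$, and the second decreases to $\Pi_j^b(\infty)=0$. Dualizing the flow constraints of the concave program (1) gives
$$V_{opt}=\inf_{\theta\in[0,\infty]^{\mathcal S}}\ \sum_is_i\Pi_i^s(\theta_i)+\sum_jb_j\Pi_j^b\Big(\min_{i:(i,j)\in E}\theta_i\Big),\tag{2}$$
with the conventions $0\cdot\infty=0$ and $\min\emptyset=\infty$.

**Definition 1.** A *catalog* is a set of seller distributions together with a set of buyer distributions. A *menu* assigns a commission and a subscription to each entry of the catalog. In a market over the catalog, each type has a distribution from the catalog and pays the corresponding fees. A menu *guarantees $\rho$* on a family of such markets if $V\ge\rho V_{opt}$ in each of them. If no family is named, all markets over the catalog are meant.

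We use two special families. An *N-market* has seller types $i,i'$, buyer types $j,j'$, and edges $(i,j),(i',j),(i',j')$. A *complete market* has a complete bipartite network and at most one type for each catalog entry. Markets with a single edge are complete. For a finite catalog, the complete markets are the population profiles of one known network, and a menu is an arbitrary fee vector on that network.

## 3. Revenue Guarantees without Network Information

We first characterize the guarantee of an arbitrary menu (Section 3.1). We then optimize over menus (Section 3.2).

### 3.1. The Worst-Case Network

Fix a catalog and a menu. A *cell* $e=(i,j,s,b,p)$ consists of a seller entry, a buyer entry, masses $s,b\ge0$, and a price $p=p_e\ge0$ such that
$$q_e:=sS_i(C_i(p))=bD_j(P_j(p)).$$
Its revenue and its dual function are
$$R_e=(P_j(p)-C_i(p))\,q_e,\qquad U_e(\theta)=s\Pi_i^s(\theta)+b\Pi_j^b(\theta).$$
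A *$\rho$-certificate* is a function $\psi:[0,\infty)\to[0,\infty]$ such that $\rho\,U_e(\psi(p_e))\le R_e$ for every cell $e$. It translates each market price into a dual variable for (2).

**Theorem 1.** *For every catalog, menu and $\rho\in(0,1]$, the following are equivalent:*

*(i) The menu guarantees $\rho$.*

*(ii) The menu guarantees $\rho$ on N-markets.*

*(iii) There is a nondecreasing $\rho$-certificate.*

*Moreover, if the menu guarantees $\rho$ on complete markets, then there is a $\rho$-certificate, which need not be monotone.*

Each cell accepts an interval of dual variables, and the network can only force cells with higher prices to use higher ones. If no increasing selection from the intervals exists, two cells are already in conflict. Two cells joined by an unused edge form an N-market.

### 3.2. Optimal Menus

We consider three classes of distributions.

- $\mathcal S_k$ contains the seller distributions for which $S(c)/c^k$ is nonincreasing in $c>0$. Equivalently, the elasticity of supply is at most $k$. Concave distribution functions belong to $\mathcal S_1$, and Weibull distributions with shape at most $k$ belong to $\mathcal S_k$.
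- $\mathcal B_k$ contains the buyer distributions for which $\bar v<\infty$ and $D(\bar v-d)/d^k$ is nonincreasing in $d>0$. Convex distribution functions belong to $\mathcal B_1$.
- $\mathcal R_\eta$, for $\eta\in[0,1]$, contains the buyer distributions with positive density $f$ for which $D(v)/f(v)-\eta v$ is nonincreasing on $(0,\bar v)$. This standard scale runs from monotone hazard rates ($\eta=0$) to regularity ($\eta=1$); see Cole and Roughgarden (2014).

**Theorem 2.** *Let $k>0$.*

*(i) On the catalog $(\mathcal S_k,\mathcal B_k)$, the menu with buyer subscriptions $\mu_j^b=(1-\sigma_k)\bar v_j$ and no other fees guarantees $1-\sigma_k$.*

*(ii) For every $\rho>1-\sigma_k$, there is a subcatalog with two seller and three buyer distributions on which no menu guarantees $\rho$, even on single-edge markets.*

Since $\sigma_k\to1$ as $k\to\infty$, Assumption 1 alone allows no positive guarantee.

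For buyers in $\mathcal R_\eta$, the platform needs a commission as well. Let $r_j$ be the monopoly price of type $j$, that is, the maximizer of $vD_j(v)$. For $a\in[0,1]$, define
$$\beta(a)=\eta(1-\eta)^{1/\eta-1}a^{1/\eta},$$
with $\beta(a)=0$ when $\eta=0$ and $\beta(a)=a$ when $\eta=1$. Both $\beta$ and $\beta'$ take values in $[0,1]$. The left side of
$$2\rho+\rho\,\beta(1-\rho)=1-\sigma_k\tag{3}$$
is therefore strictly increasing in $\rho$, and (3) has a unique root $\rho^*=\rho^*(k,\eta)$ in $(0,1)$.

**Theorem 3.** *Let $k\ge1$ and $\eta\in[0,1]$.*

*(i) On the catalog $(\mathcal S_k,\mathcal R_\eta)$, the menu with no seller fees and*
$$\gamma_j^b=\frac{1-\rho^*}{\sigma_k}-1,\qquad \mu_j^b=\rho^*r_j$$
*guarantees $\rho^*$.*

*(ii) For every $\rho>\rho^*$, there is a finite subcatalog on which no menu guarantees $\rho$, even on complete markets.*

The commission is the same for all types. By rescaling prices, it can instead be charged to all sellers at the rate $1-\sigma_k/(1-\rho^*)$. The platform needs one number for each buyer type and one elasticity bound for the whole supply side.

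**Table 1.** Best guarantees for sellers in $\mathcal S_k$, $k\ge1$.

| Buyers | Guarantee | $k=1$ | $k=2$ | $k=5$ |
|---|---|---|---|---|
| $\mathcal B_k$ | $1-\sigma_k$ | $3/4$ | 0.615 | 0.418 |
| Monotone hazard rate | $(1-\sigma_k)/2$ | $3/8$ | 0.308 | 0.209 |
| Regular | $(3-\sqrt{5+4\sigma_k})/2$ | 0.275 | 0.221 | 0.146 |

Equation (3) balances three requirements. Write a buyer's payment as $a\theta+\mu$, where $\theta$ is the dual variable. When sellers are abundant, only the subscription earns revenue, so buyers with values concentrated near $r$ must be charged $\mu\ge\rho r$. These buyers must not be priced out while $\theta<r$, so $a\le1-\rho$. When sellers are scarce, only the commission matters, and $a$ must cover the sellers' payout and the revenue target on both sides: $a\ge\sigma_k+\rho+\rho\beta(a)$. The main work in part (ii) is to show that type-specific seller fees cannot avoid this conflict.

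The second requirement arises because different buyer types compete for the same sellers. Without such competition, the platform can do strictly better.

**Proposition 1.** *On the catalog $(\mathcal S_1,\mathcal R_0)$, the menu with $\gamma_j^b=1$, $\mu_j^b=r_j/2$ and no seller fees guarantees $1/2$ on single-edge markets. No menu guarantees more than $3/8$ on N-markets.*

## 4. Simpler and Richer Fee Schemes

### 4.1. Using Only One Instrument

With full information, either instrument attains the optimum. Without it, each can fail on the simplest distributions.

**Proposition 2.** *Let the catalog consist of the uniform seller distribution on $[0,1]$ and the exponential buyer distribution with mean one. No menu that uses only commissions, or only subscriptions, guarantees any $\rho>0$, even on single-edge markets.*

By Theorem 3, the two instruments together guarantee at least $3/8$ on this catalog.

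### 4.2. Homogeneous Fees

Let $V_h$ be the best revenue in a known market when all types on the same side pay the same fees. Proposition 4(i) of Birge et al. gives $V_h\ge V_{opt}/2$ when the sellers share a concave distribution and the buyers share a convex one.

**Proposition 3.** *Suppose that every seller distribution function is concave.*

*(i) If the buyer distribution functions are convex and have the same highest value $\bar v<\infty$, then $V_h\ge\frac34V_{opt}$. The constant is sharp, even when the types on each side have identical distributions.*

*(ii) If the buyer distributions lie in $\mathcal R_\eta$ and have the same monopoly price, then $V_h\ge\rho^*(1,\eta)V_{opt}\ge\frac{3-\sqrt6}{2}V_{opt}$.*

Part (ii) shows that a constant bound does not need convexity on the buyer side. We do not claim that its constant is sharp for $V_h$.

### 4.3. Priors, Randomization and Brackets

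A platform may have a prior over markets, and it may vary the commission rate with the price. A *$K$-bracket schedule* is a fee $\tau(p)$ that is nonnegative, nondecreasing, continuous and piecewise affine on $[0,\infty)$, with at most $K$ pieces. Buyers pay $P_j(p)=p+\tau_j(p)$ and sellers receive $C_i(p)=p-\tau_i(p)$, where the slopes of $\tau_i$ are below one. Menus are the case $K=1$.

For concave sellers and convex buyers, Theorem 2 gives $\mathbb E[V]\ge\frac34\mathbb E[V_{opt}]$ under every prior. This is also best possible.

**Theorem 4.** *For every $K$ and $\varepsilon>0$, there is a finite catalog of concave seller distributions and uniform buyer distributions, and a prior on its complete markets, such that*
$$\mathbb E[V]\le(3/4+\varepsilon)\,\mathbb E[V_{opt}]$$
*for every assignment of $K$-bracket schedules to the types and every selection of equilibria. The same bound therefore holds for randomized assignments.*

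**Remark.** Some restriction on the form of the fees is needed for any loss to occur. Suppose that $P_j(p)$ maximizes $(v-p)D_j(v)$ and $C_i(p)$ maximizes $(p-c)S_i(c)$. Then every equilibrium has revenue $\sum_is_i\Pi_i^s(p_i)+\sum_jb_j\Pi_j^b(p_j)$, which is at least $V_{opt}$ by (2). This is the familiar device of clearing the market in virtual values (Myerson and Satterthwaite 1983, Bulow and Roberts 1989). It uses the entire distribution of each type, and its fees may decrease with the price.

## 5. Conclusion

When the elasticity of supply is bounded and buyers are regular, a platform can secure a constant fraction of the optimal revenue without knowing its network or populations. We determined this fraction exactly for a standard range of distribution classes, and showed that four-node networks determine the guarantee of every menu. The results also give a reason to use commissions and subscriptions together: the subscription earns revenue when sellers are abundant, and the commission earns it when they are scarce.

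Two questions remain. The upper bound in Theorem 3 concerns deterministic menus, and we have not determined the best randomized guarantee for those classes. Our hard instances also use extreme imbalances between supply and demand, so better guarantees may be possible when populations are known within a bounded factor.

# Appendix

## A. Auxiliary Results

Write $\sigma=\sigma_k$. The function $(1-y)y^k$ increases on $[0,k/(k+1)]$ and has maximum $\sigma^k$ over $y\ge0$. Note also that $\sigma<k/(k+1)$.

**Lemma 1.** *Let $Q:[0,\infty)\to[0,\infty)$ be nondecreasing, with $Q(x)/x^k$ nonincreasing. Then $(\theta-x)Q(x)\le\theta Q(\sigma\theta)$ for all $x,\theta\ge0$.*

**Proof.** The claim is immediate if $x\le\sigma\theta$ or $x\ge\theta$. Otherwise, let $y=x/\theta$. Then $(\theta-x)Q(x)\le\theta(1-y)(y/\sigma)^kQ(\sigma\theta)\le\theta Q(\sigma\theta)$. Q.E.D.

**Lemma 2.** *Let $D\in\mathcal R_\eta$ have monopoly price $r$. For $a\in(0,1]$, $\theta\ge0$ and $P=a\theta+(1-a)r$,*
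$$\Pi^b(\theta)\le\big(r+\beta(a)\theta\big)D(P).$$

**Proof.** If $\theta\le r$, then $P\le r$ and $\Pi^b(\theta)\le rD(r)\le rD(P)$. If $\theta\ge\bar v$, then $\Pi^b(\theta)=0$. So assume $r<\theta<\bar v$, in which case $r<P\le\theta$. Let $w=D/f$. The first-order condition for $r$ is $w(r)=r$, so $w(v)\le r+\eta(v-r)$ for $v\ge r$.

If $\eta=0$, this gives $D(v)\le D(\theta)e^{-(v-\theta)/r}$ for $v\ge\theta$. Hence $\Pi^b(\theta)\le rD(\theta)\le rD(P)$.

If $\eta>0$, let $d=r(1-\eta)/\eta$, so that $w(v)\le\eta(v+d)$. Integrating $-(\ln D)'=1/w$ gives $D(v)\le D(P)\big((P+d)/(v+d)\big)^{1/\eta}$ for $v\ge P$. Since $\sup_{y\ge Y}(y-Y)y^{-1/\eta}=\beta(1)Y^{1-1/\eta}$ for $Y>0$, we obtain
$$\Pi^b(\theta)\le\beta(1)\,h(P+d,\theta+d)\,D(P),\qquad h(x,y):=y\,(x/y)^{1/\eta}.$$
The function $h$ is convex and positively homogeneous, hence subadditive. We have
$$(P+d,\theta+d)=(\theta-r)(a,1)+(r/\eta)(1,1),$$
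so $h(P+d,\theta+d)\le a^{1/\eta}\theta+r/\eta$. The claim follows from $\beta(1)\le\eta$. Q.E.D.

**Lemma 3.** *Consider a single-edge market with masses $s,b>0$.*

*(a) Suppose that the buyers' highest value $\bar v$ is finite and the fees are bracket schedules. Let $z\ge0$ solve $P(z)=\bar v$, with $z=0$ if $P(0)\ge\bar v$, and let $c=C(z)$. Then $c\le\bar v$ and*
$$V\le(\bar v-c)\min\{sS(c),b\},\qquad \liminf_{b\to\infty}V_{opt}\ge s\Pi^s(\bar v).$$

*(b) We have $\liminf_{s\to\infty}V_{opt}\ge b\Pi^b(0)$. If the buyers' values are unbounded and the fees are affine, then $V\to b\,uD(u)$ as $s\to\infty$, where $u=P(p^0)$ and $C(p^0)=0$.*

**Proof.** (a) Fees are nonnegative, so $c\le z\le\bar v$. If trade occurs, its price is below $z$. Both $P-C$ and $C$ are nondecreasing, which gives the bound on $V$. For the bound on $V_{opt}$, use the quantity $sS(c')$ in (1), let $b\to\infty$, and optimize over $c'$.

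(b) For the first claim, use the quantity $bD(v)$ in (1), let $s\to\infty$, and optimize over $v$. For the second, demand is always positive, so the equilibrium price satisfies $0<S(C(p))\le b/s$. Hence $p\to p^0$. Q.E.D.

Our upper bounds use sellers whose supply is flat at some price scales and elastic at others. Fix an integer $m$, let $H\ge2$ be a large parameter, and set $v_n=H^{4n}$ for $n=1,\dots,m$. Let
$$g_0(x)=1-e^{-Hx},\qquad g_1(x)=H(1-e^{-x/H}).$$
For a pattern $\omega\in\{0,1\}^m$, define
$$G_\omega(c)=\sum_{n=1}^mH^{2n}g_{\omega_n}(c/v_n),\qquad S_\omega(c)=\Big(\frac{G_\omega(c)}{G_\omega(\infty)}\Big)^k,\qquad \hat G_{\omega,n}(x)=H^{-2n}G_\omega(v_nx).$$
We call this seller *flat at $n$* if $\omega_n=0$, and *elastic at $n$* if $\omega_n=1$.

**Lemma 4.** *The distribution $S_\omega$ satisfies Assumption 1, belongs to $\mathcal S_k$, and is concave if $k=1$. For $x\ge0$,*
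$$0\le\hat G_{\omega,n}(x)-g_{\omega_n}(x)\le m(1+x)/H.\tag{4}$$
*Suppose that, along a sequence $H\to\infty$, we have $c>0$, $c/v_n\to x<\infty$ and $\theta/v_n\to t\in(0,\infty)$. Then*
$$\liminf\frac{\Pi^s_\omega(\theta)}{v_nS_\omega(c)}\ \ge\ \begin{cases}t&\text{if }\omega_n=0,\\ t\,(\sigma t/x)^k&\text{if }\omega_n=1,\end{cases}\tag{5}$$
*where the last expression is $\infty$ if $x=0$.*

**Proof.** The function $G_\omega$ is smooth, strictly increasing and concave, and $G_\omega(0)=0$. Hence $S_\omega(c)/c^k$ is nonincreasing. The tail of $S_\omega$ decays exponentially, so the mean is finite. The derivative of $uS_\omega^{-1}(u)$ at $u=S_\omega(c)$ is $c+G_\omega(c)/(kG_\omega'(c))$, which is strictly increasing.

Both $g_0$ and $g_1$ are at most $\min\{H,Hx\}$. Each term of $\hat G_{\omega,n}(x)$ with index below $n$ is therefore at most $1/H$, and each term with index above $n$ is at most $x/H$. This proves (4).

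For $y\in(0,t)$, the ratio in (5) is at least
$$(\theta/v_n-y)\big(\hat G_{\omega,n}(y)/\hat G_{\omega,n}(c/v_n)\big)^k.$$
If $\omega_n=0$, then $\hat G_{\omega,n}(y)\to1$ and $\limsup\hat G_{\omega,n}(c/v_n)\le1$, and we let $y\downarrow0$. If $\omega_n=1$, then $\hat G_{\omega,n}$ converges to the identity uniformly on bounded sets, and we take $y=kt/(k+1)$. Q.E.D.

## B. Proof of Results in Section 3

**Proof of Theorem 1.** Clearly (i) implies (ii).

*Step 1: (iii) implies (i).* Take an equilibrium of any market, after deleting absent and isolated types. For each edge with $x_{ij}>0$, form the cell
$$\big(i,\ j,\ s_ix_{ij}/q_i^s,\ b_jx_{ij}/q_j^b,\ p_i\big).$$
For each type that does not trade, form a cell with its whole mass, the price it faces, and zero mass on the other side. These cells partition the mass of every type, and their revenues sum to $V$.

Set $\theta_i=\psi(p_i)$. Since $\psi$ is nondecreasing, $\min_{i:(i,j)\in E}\theta_i=\psi(p_j)$. By (2),
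$$\rho V_{opt}\le\sum_e\rho\,U_e(\psi(p_e))\le\sum_eR_e=V.$$

*Step 2: (ii) implies (iii).* Let $e=(i,j,s,b,p)$ and $e'=(i',j',s',b',p')$ be cells with $p\le p'$. Scale their masses by $\alpha\ge0$ and $\alpha'\ge0$, respectively, and join them by the edge $(i',j)$. The result is an N-market. The two prices, with no flow on the new edge, form an equilibrium. This remains true if a seller type is absent, because the buyers of its cell then demand nothing at their price or at any higher one. Thus $V=\alpha R_e+\alpha'R_{e'}$.

In (2), replacing $\theta_i$ by $\min\{\theta_i,\theta_{i'}\}$ does not increase the objective. Therefore
$$V_{opt}=\inf_{0\le\theta\le\theta'<\infty}\ \alpha U_e(\theta)+\alpha'U_{e'}(\theta').$$
Let $Y\subset\mathbb R^2$ be the set of points that dominate $\big(\rho U_e(\theta)-R_e,\ \rho U_{e'}(\theta')-R_{e'}\big)$ for some $0\le\theta\le\theta'<\infty$. This set is convex and upward closed. By (ii), every linear functional with nonnegative coefficients has infimum at most zero on $Y$. The separation theorem then places the origin in the closure of $Y$. By compactness of $[0,\infty]^2$ and continuity, there are $\theta\le\theta'$ in $[0,\infty]$ with
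$$\rho U_e(\theta)\le R_e,\qquad \rho U_{e'}(\theta')\le R_{e'}.$$

Taking $e'=e$ shows that $\{\theta\in[0,\infty]:\rho U_e(\theta)\le R_e\}$ is nonempty. By convexity and continuity, it is a closed interval $[\theta_e^-,\theta_e^+]$. We have shown that $\theta_e^-\le\theta_{e'}^+$ whenever $p_e\le p_{e'}$. Hence
$$\psi(p)=\sup\{\theta_e^-:p_e\le p\}$$
is nondecreasing and satisfies $\theta_e^-\le\psi(p_e)\le\theta_e^+$ for every cell.

*Step 3: complete markets.* Take two cells with the same price and scale them as above. Include all four edges, and merge types that have the same catalog entry. This is a complete market, with $V=\alpha R_e+\alpha'R_{e'}$ and $V_{opt}=\inf_\theta\big(\alpha U_e(\theta)+\alpha'U_{e'}(\theta)\big)$. The argument of Step 2 shows that the two intervals intersect. So $\psi(p)=\sup\{\theta_e^-:p_e=p\}$ is a certificate. Q.E.D.

**Proof of Theorem 2.**

*Proof of part (i).* We show that $\psi(p)=p/\sigma$ is a $(1-\sigma)$-certificate. Fix a cell and let $\theta=p/\sigma$. Lemma 1 gives
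$$s\Pi_i^s(\theta)\le\theta\,sS_i(p)=\theta q_e.\tag{6}$$
The buyer pays $P_j(p)=\bar v_j-\sigma(\bar v_j-\theta)$. If $\theta\ge\bar v_j$, then $q_e=0$ and $U_e(\theta)=0$. Otherwise, apply Lemma 1 to $Q(d)=D_j(\bar v_j-d)$, with $\bar v_j-\theta$ in place of $\theta$. This gives $b\Pi_j^b(\theta)\le(\bar v_j-\theta)q_e$. In both cases,
$$(1-\sigma)U_e(\theta)\le(1-\sigma)\bar v_jq_e=R_e.$$
Theorem 1 completes the proof.

*Proof of part (ii).* Take $m=3$. Let sellers 1 and 2 have the patterns $(0,1,0)$ and $(1,0,1)$. Let buyer $n$ have $D_n(v)=(1-v/v_n)^k$ on $[0,v_n]$. These buyers satisfy Assumption 1 and belong to $\mathcal B_k$. Suppose that, for arbitrarily large $H$, some menu guarantees $\rho>1-\sigma$ on single-edge markets.

Let $z_n$ be as in Lemma 3(a), and set $c_{in}=C_i(z_n)$. That lemma gives
$$(v_n-c_{in})S_i(c_{in})\ge\rho\,\Pi_i^s(v_n)>0.$$
Thus $0<c_{in}<v_n$. Pass to a subsequence on which $c_{in}/v_n\to x_{in}$, and apply (5) with $t=1$.

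- If $i$ is flat at $n$, then $1-x_{in}\ge\rho$, so $x_{in}<\sigma$.
- If $i$ is elastic at $n$, then $(1-x_{in})x_{in}^k\ge\rho\sigma^k>(1-\sigma)\sigma^k$, so $x_{in}>\sigma$.

For large $H$ we therefore have $\sigma v_n<\max_iC_i(z_n)<v_n$, which forces $z_1<z_2<z_3$. The affine function $C_2-C_1$ is then positive at $z_1$, negative at $z_2$, and positive at $z_3$. This is impossible. Q.E.D.

**Proof of Theorem 3.**

*Proof of part (i).* Write $\rho=\rho^*$. By (3),
$$1-\rho-\sigma=\rho\big(1+\beta(1-\rho)\big)>0,$$
so the commission is positive. Fix a cell and let $\theta=p/\sigma$. The buyer pays $P_j(p)=(1-\rho)\theta+\rho r_j$. By (6) and Lemma 2,
$$\rho\,U_e(\theta)\le\rho\big(\theta+\beta(1-\rho)\theta+r_j\big)q_e=\big((1-\rho-\sigma)\theta+\rho r_j\big)q_e=R_e.$$
So $\psi(p)=p/\sigma$ is a nondecreasing certificate, and Theorem 1 applies.

*Proof of part (ii).* We may assume $\rho^*<\rho<1$. We may also assume $\eta<1$, because $\mathcal R_\eta\subset\mathcal R_1$ and $\rho^*(k,\eta)\to\rho^*(k,1)$ as $\eta\uparrow1$.

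*Step 1: constants.* We first show that $k\rho\ge\sigma$. By (3), $\rho\ge(1-\sigma)/3$. It therefore suffices to prove $k\ge(k+3)\sigma$, which is equivalent to
$$(k+1)\ln(k+1)-k\ln(k+3)\ge0.$$
The left side vanishes at $k=1$. Its derivative is $\ln(1-y)+3y/2$, where $y=2/(k+3)\le1/2$. This expression is concave in $y$ and nonnegative at $y=0$ and $y=1/2$. The inequality follows.

Let $\Phi(a)=a-\rho\beta(a)$, which is nondecreasing on $[0,1]$. Since $\rho>\rho^*$, we have $\Phi(1-\rho)<\sigma+\rho$. Choose $\varepsilon\in(0,1)$ such that
$$\bar a:=(1+\varepsilon)(1+\varepsilon-\rho)\le1\qquad\text{and}\qquad\Phi(\bar a)<\sigma+\rho.\tag{7}$$
Let $x_0=\sigma(\rho/2)^{1/k}$. Choose an integer $L$ with $(1+\varepsilon)^{L-1}x_0>2$, and set $m=4L$.

*Step 2: the catalog.* Sellers 1 and 2 have the patterns $(0,1,0,1,\dots)$ and $(1,0,1,0,\dots)$. Buyer $n$ has $D_n(v)=D(v/v_n)$, where $D(x)=\exp\big(-\int_0^xdy/w(y)\big)$ and
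$$w(x)=\begin{cases}1/H+H(1-x),&0\le x\le1,\\ 1/H+\eta(x-1),&x\ge1.\end{cases}$$
Then $D(1)=(1+H^2)^{-1/H}\to1$, and
$$D(x)=D(1)\big(1+\eta H(x-1)\big)^{-1/\eta}\quad\text{for }x\ge1.\tag{8}$$
For $\eta=0$, this reads $D(x)=D(1)e^{-H(x-1)}$. The function $w$ is continuous and positive, $w(x)-\eta x$ is nonincreasing, and $x-w(x)$ is strictly increasing. The mean is finite because $\eta<1$. So the buyers satisfy Assumption 1 and belong to $\mathcal R_\eta$. By Bernoulli's inequality, $D(x)\le1/(H(x-1))$ for $x>1$, and hence
$$\sup_{x\ge1+\varepsilon}xD(x)\to0.\tag{9}$$

Suppose that, for arbitrarily large $H$, some menu guarantees $\rho$ on complete markets. Let $\psi$ be a certificate given by Theorem 1. All limits below are taken as $H\to\infty$, along subsequences where needed.

*Step 3: one price at each scale.* Define $p_i^0$ and $p_n$ by
$$C_i(p_i^0)=0,\qquad P_n(p_n)=(1+\varepsilon)v_n,$$
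and let $u_{in}=P_n(p_i^0)$. Lemma 3(b) gives $u_{in}D_n(u_{in})\ge\rho v_nD(1)$. Together with (9), this shows that for large $H$,
$$\rho D(1)\le u_{in}/v_n<1+\varepsilon.\tag{10}$$
In particular $p_n>p_i^0\ge0$, so $0<C_i(p_n)\le2v_n$ for both sellers.

Let $\theta_n=\psi(p_n)$. For any seller $i$ and buyer $l$, there is a cell with price $p_n$ and quantity one. The certificate gives
$$P_l(p_n)-C_i(p_n)\ \ge\ \rho\left[\frac{\Pi_l^b(\theta_n)}{D_l(P_l(p_n))}+\frac{\Pi_i^s(\theta_n)}{S_i(C_i(p_n))}\right].\tag{11}$$

Take $l=n$, so that the left side is at most $2v_n$. The first fraction is at least $(v_n-\theta_n)D(1)/D(1+\varepsilon)$, so (9) yields $\liminf\theta_n/v_n\ge1$. The second fraction is at least $\theta_n-2v_n$, so $\theta_n/v_n$ is bounded. We may thus assume that
$$\theta_n/v_n\to t_n\in[1,\infty),\qquad C_i(p_n)/v_n\to x_{in}\in[0,2],\qquad u_{in}/v_n\to\bar u_{in}\ge\rho.$$
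For the seller that is elastic at $n$, (5) and (11) give $2\ge\rho(\sigma/x_{in})^k$, that is, $x_{in}\ge x_0$. Hence $\max_ix_{in}\in[x_0,2]$ for every $n$. It follows that $p_1<\dots<p_m$ for large $H$.

*Step 4: choosing two scales.* The function $C_1-C_2$ is affine. It therefore has a constant weak sign on the first $2L$ of these prices or on the last $2L$. Along a subsequence, we can fix that half and name the sellers $A$ and $B$ so that $C_A(p_n)\ge C_B(p_n)$ throughout it.

At $L$ indices of this half, $A$ is flat and $B$ is elastic. At each of them, $x_{An}\in[x_0,2]$. By the choice of $L$, two of these indices, $l<n$, satisfy
$$x_{An}\le(1+\varepsilon)x_{Al}.$$

*Step 5: buyer $l$ at the price $p_n$.* Since $P_l$ and $C_A$ are affine,
$$P_l(p_n)=u_{Al}+\big((1+\varepsilon)v_l-u_{Al}\big)\frac{C_A(p_n)}{C_A(p_l)}.$$
Dividing by $v_n$ and using (10) gives
$$P_l(p_n)/v_n\to a:=(1+\varepsilon-\bar u_{Al})\,\frac{x_{An}}{x_{Al}}\le\bar a.$$
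Also $a\ge x_{An}>0$, because fees are nonnegative. Write $t=t_n$. We claim that
$$\liminf\frac{\Pi_l^b(\theta_n)}{v_nD_l(P_l(p_n))}\ge t\,\beta(a/t).\tag{12}$$
This is trivial for $\eta=0$. For $\eta>0$, use the price $v=\theta_n/(1-\eta)$ in the definition of $\Pi_l^b$. Then $(v-\theta_n)/v_n\to t\eta/(1-\eta)$. Both $v/v_l$ and $P_l(p_n)/v_l$ tend to infinity, so (8) gives $D_l(v)/D_l(P_l(p_n))\to(a(1-\eta)/t)^{1/\eta}$. The product of these two limits is $t\beta(a/t)$.

Let $y=x_{Bn}/t$, so that $0<y\le x_{An}/t$. Divide (11) by $tv_n$ and apply (5) and (12), first with $i=A$ and then with $i=B$. We obtain
$$\Phi(a/t)\ge y+\rho\qquad\text{and}\qquad\Phi(a/t)\ge y+\rho(\sigma/y)^k.$$
If $y\ge\sigma$, the first inequality gives $\Phi(a/t)\ge\sigma+\rho$. If $y<\sigma$, convexity and $k\rho\ge\sigma$ give
$$\rho(\sigma/y)^k\ge\rho+k\rho(\sigma-y)/\sigma\ge\rho+\sigma-y,$$
so the second inequality gives the same bound. But $a/t\le\bar a$, and this contradicts (7). Q.E.D.

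**Proof of Proposition 1.** The second claim follows from Theorems 1 and 3. For the first, let $p$ and $q$ be the equilibrium price and quantity of a single-edge market with positive masses. The buyer pays $P=2p+r/2$, and $V=(p+r/2)q$. Lemma 1 with $k=1$ gives $s\Pi^s(\theta)\le\theta q$ whenever $\theta\le4p$.

Suppose that $p\le r/4$, and take $\theta=4p$. Then $\theta\le r$ and $P\le r$. Log-concavity of $D$ and the first-order condition at $r$ give $D(v)\le D(r)e^{1-v/r}$ for all $v$. Therefore
$$\Pi^b(\theta)\le re^{-\theta/r}D(r)\le(r-\theta/2)D(P).$$
By (2), $V_{opt}\le(r+\theta/2)q=2V$.

Suppose instead that $p>r/4$. Then $q>0$, so $r<P<\min\{4p,\bar v\}$. Take $\theta=P-D(P)/f(P)\in[0,P]$. By regularity, $P$ maximizes $(v-\theta)D(v)$. Hence (2) gives $V_{opt}\le\theta q+(P-\theta)q=Pq\le2V$. Q.E.D.

## C. Proof of Results in Section 4

**Proof of Proposition 2.** With commissions only, let $b=1$ and $s\to\infty$. Lemma 3(b) applies with $u=0$, so $V\to0$ while $\liminf V_{opt}\ge1/e$. With subscriptions only, let $s=1$ and $b\to\infty$. Then $V\le\mu^s+\mu^b$, while quantity one in (1) gives $V_{opt}\ge\ln b-1$. Q.E.D.

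**Proof of Proposition 3.** Under the stated conditions, the menus of Theorems 2 and 3 with $k=1$ are homogeneous. This proves both lower bounds.

For sharpness, let $F_s(c)=c$ and $F_b(v)=v^H$ on $[0,1]$. Take two disjoint edges with masses $(s_1,b_1)=(M,2/3)$ and $(s_2,b_2)=(4/3,M)$. Under homogeneous fees, the number $c\le1$ in Lemma 3(a) is the same on both edges. If $c\le0$, there is no trade. Otherwise,
$$V\le\tfrac23(1-c)+\tfrac43c(1-c)=\tfrac34-\tfrac43\big(c-\tfrac14\big)^2\le\tfrac34.\tag{13}$$
By Lemma 3, $\liminf_{M\to\infty}V_{opt}\ge\frac23\max_vv(1-v^H)+\frac13$. This bound tends to one as $H\to\infty$. Q.E.D.

**Proof of Theorem 4.** Fix a small $\delta>0$ and take $k=1$.

*Step 1: the prior.* The catalog contains all $2^m$ sellers $S_\omega$, and $m$ buyers, where buyer $n$ is uniform on $[0,v_n]$. Draw $n$ uniformly. Independently, draw $\omega$ with independent coordinates, each equal to $0$ with probability $2/3$. Only seller $\omega$ and buyer $n$ have positive mass. The seller mass $s$ is chosen so that
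$$sS_\omega(v_nx)=4^{\omega_n}\hat G_{\omega,n}(x)/v_n.$$
By (4),
$$s\Pi_\omega^s(v_n)\ge\sup_{0\le x\le1}4^{\omega_n}(1-x)g_{\omega_n}(x),$$
and the right side tends to one as $H\to\infty$. By Lemma 3(a), for large $H$ we can choose the buyer masses so that $V_{opt}\ge1-\delta$ in every realization.

*Step 2: revenue in one realization.* Fix the schedules. Let $z_n$ be as in Lemma 3(a), and set
$$x_n^\omega=\max\{C_\omega(z_n),0\}/v_n\in[0,1].$$
Define $\pi_0(x)=1-x$ and $\pi_1(x)=4x(1-x)$. Since $g_0\le1$ and $g_1(x)\le x$, Lemma 3(a) and (4) give
$$V\le\pi_{\omega_n}(x_n^\omega)+4m/H.$$
On $[0,1]$, both $\pi_0$ and $\pi_1$ are 4-Lipschitz with values in $[0,1]$. By (13), $\frac23\pi_0+\frac13\pi_1\le\frac34$.

*Step 3: counting schedules.* Round each $x_n^\omega$ down to a multiple of $1/m$. For an affine function $C$, the rounded vector is determined by the signs of $C(z_n)-lv_n/m$ for $1\le l,n\le m$. These are $m^2$ affine functions of the two coefficients of $C$. An arrangement of $m^2$ lines in the plane has at most $2m^4+1$ faces of all dimensions, so there are at most $3m^4$ rounded vectors.

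A $K$-bracket schedule splits the sorted points $z_n$ into at most $K$ consecutive groups, and is affine on each group. Thus all rounded vectors lie in a set $X$ that does not depend on $\omega$, with
$$|X|\le(m+1)^K(3m^4)^K\le(6m^5)^K.$$

For a fixed $x\in X$, the quantity $\frac1m\sum_n\pi_{\omega_n}(x_n)$ is an average of independent variables in $[0,1]$, each with mean at most $3/4$. Hoeffding's lemma and the standard bound on the maximum of sub-Gaussian variables give
$$\mathbb E_\omega\Big[\max_{x\in X}\frac1m\sum_n\pi_{\omega_n}(x_n)\Big]\le\frac34+\sqrt{\frac{\ln|X|}{2m}}.$$
Combining this with Step 2 yields
$$\mathbb E[V]\le\frac34+\sqrt{\frac{K\ln(6m^5)}{2m}}+\frac4m+\frac{4m}{H}.$$
Choose $m$, and then $H$, so that the right side is at most $3/4+\delta$. Then $\mathbb E[V]/\mathbb E[V_{opt}]\le(3/4+\delta)/(1-\delta)$, which is at most $3/4+\varepsilon$ for small $\delta$. Q.E.D.
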